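\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pv}{\mathbf{P}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bl}{\beta_{\rm lin}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Untrusted Receivers\\ in Secure Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In index coding with security constraints on receivers, call a receiver \emph{untrusted} if its list of prohibited messages is nonempty. We ask how far $k$ untrusted receivers can raise the broadcast rate of a problem that remains feasible. We first show that if the problem has any linear secure code with equal message lengths, then its secure broadcast rate is at most $(k+1)(b-1)+1$, where $b$ is its linear broadcast rate without security. This is optimal to within one transmission: for all integers $b\ge 3$ and $k\ge 1$, there is a problem whose rate rises from $b$ to exactly $(k+1)(b-1)$, even if non-linear codes are allowed. We then drop linearity. When message alphabets may have any finite size, the secure broadcast rate of every feasible problem is bounded by a function of $k$ and the non-secure broadcast rate alone, whatever the number of messages. This function is not explicit in general, but in the same setting one untrusted receiver at most doubles the rate. All our codes are deterministic, with zero error and zero leakage.
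\end{abstract}

\section{Introduction}\label{sec:intro}

In index coding \cite{BK,BBJK}, a server uses one noiseless broadcast to deliver a different message to each of $n$ receivers. Because the receivers already hold some of each other's messages, far fewer than $n$ transmissions may be needed. The monograph \cite{AK} surveys the subject.

Security was brought into the problem by Dau et al.\ \cite{DSC}, and protection against an outside eavesdropper was studied further in \cite{Ong16,LVKS,Ong18}. Liu, Sadeghi, Aboutorab, and Sharififar \cite{LSAS} developed a variant, also considered in \cite{DSC,Nar}, in which the adversaries are the receivers: each has a list of prohibited messages and may learn nothing about any single one of them. They gave a coding scheme, lower bounds on the broadcast rate, and tests for infeasibility. The lower bounds were sharpened in \cite{LOSAS}.

Much less is known about upper bounds. With suitable shared keys, privacy costs no extra transmissions \cite[Theorem 3]{Nar}. Without keys, the schemes of \cite{Ong16,LSAS,Nar} need structural conditions. The only bound we know for all feasible problems is \cite[Theorem 2]{LOSAS}, which has the form $n-|S|$ for a suitable set $S$ of prohibited messages. It leaves open whether a few distrusted users can destroy nearly the whole coding gain of a large system.

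In this work, we compare the secure broadcast rate with the non-secure rate of the same problem, in terms of the number $k$ of receivers whose lists are nonempty. We have not found this question in the literature. Our contributions are the following.
\begin{enumerate}
\item We give a scheme that merges a non-secure linear code of rate $b$ and a secure linear code of any rate, both with equal message lengths, into a secure code of rate at most $(k+1)(b-1)+1$. If both codes are scalar, rate $(k+1)(b-1)$ suffices (Theorem \ref{thm:linear}).
\item For all integers $b\ge3$ and $k\ge1$, we construct a problem on which no code does better than $(k+1)(b-1)$ (Theorem \ref{thm:tight}). Hence the scalar bound is exact for these parameters.
\item We treat general codes over arbitrary finite message alphabets. The bound $(k+1)(b-1)+1$ holds, with $b$ the unrestricted non-secure rate, for feasible problems whose untrusted receivers have disjoint interfering sets (Theorem \ref{thm:disjoint}). For all feasible problems we prove a non-explicit bound that depends only on $k$ and $b$ (Theorem \ref{thm:general}). For binary messages we prove such a bound with $b$ the linear non-secure rate.
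\end{enumerate}

Section \ref{sec:model} sets up the model. Section \ref{sec:linear} presents the linear scheme, and Section \ref{sec:tight} the matching lower bound. Section \ref{sec:general} deals with general codes, and Section \ref{sec:conclusion} lists what remains open.

We write $[n]\doteq\{1,\ldots,n\}$ and $S^c\doteq[n]\setminus S$. Logarithms are binary unless written $\ln$.

\section{System Model}\label{sec:model}

We use the model of \cite{LSAS}. The messages $X_1,\ldots,X_n$ are independent, and $X_i$ is uniform on $\{0,1\}^{t_i}$. Put $\Xv_S\doteq(X_i,i\in S)$. Receiver $i$ requests $X_i$ and knows $\Xv_{A_i}$, where $i\notin A_i$. Its \emph{interfering} set is $B_i\doteq(A_i\cup\{i\})^c$, and its prohibited set is some $P_i\subseteq B_i$. The sets $A_i$ form the side information graph $\G$, and the problem is denoted by $(\G,\Pv)$. A \emph{clique} is a set of receivers that all know each other's messages. The set of \emph{untrusted} receivers is
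\[
T\doteq\{a\in[n]:P_a\neq\emptyset\},\qquad k\doteq|T|.
\]
We always assume $k\ge1$.

An index code is a deterministic map from the messages to an $r$-bit codeword $Y$ such that
\begin{align}
H(X_i|Y,\Xv_{A_i})=0,\qquad\forall i\in[n].\label{eq:dec}
\end{align}
It is \emph{secure} if $I(X_j;Y|\Xv_{A_a})=0$ for all $a\in T$ and $j\in P_a$. Since receiver $a$ decodes $X_a$, this is equivalent to
\begin{align}
H(X_j|Y,\Xv_{B_a^c})=t_j,\qquad\forall a\in T,\ j\in P_a.\label{eq:sec}
\end{align}
Both conditions are preserved when a code is repeated on independent blocks of the messages.

We consider three broadcast rates.
\begin{itemize}
\item $\beta(\G,\Pv)$ is the infimum of all $\rho$ such that, for every $\epsilon>0$, some secure code and some $t>0$ satisfy $t\le t_i\le(1+\epsilon)t$ for all $i$, and $r\le\rho t$. This is the reciprocal of the symmetric capacity, as in \cite{LSAS}.
\item $\beta^*(\G,\Pv)$ is defined in the same way, but the alphabets are arbitrary finite sets, as in \cite{Ong18}. Here $t_i$ and $r$ are the logarithms of their sizes.
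\item $\bl(\G,\Pv)$ is the infimum of $r/t$ over $\F_2$-linear secure codes with $t_i=t\ge1$ for all $i$.
\end{itemize}
Thus $\beta^*\le\beta\le\bl$. We call the problem \emph{feasible}, for a given class of codes, if the corresponding rate is finite. The rates without security constraints are denoted by $\beta(\G)$ and $\bl(\G)$. The size $\beta_{\rm MAIS}(\G)$ of a maximum acyclic induced subgraph is at most $\beta(\G)$ \cite{BBJK}.

A linear code over $\F_{2^s}$ is also $\F_2$-linear, with the same ratio $r/t$. It is \emph{scalar} if each message is one symbol of $\F_{2^s}$.

\section{A Secure Linear Coding Scheme}\label{sec:linear}

The scheme starts from a short code that may be insecure and a secure code that may be long. A linear code is secure because its kernel contains directions along which the untrusted receivers cannot tell message tuples apart. We select a few such directions from the long code and precode the messages so that the short code also annihilates them.

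Linear precoding is a familiar way to obtain weak security \cite{BN}. Here each message must be precoded separately, so that side information stays usable, and this can force the precoders to be singular. We bound their total rank loss by the following classical result, and we deliver the lost symbols with parity checks of the long code.

\begin{proposition}[Flanders \cite{Fl}]\label{prop:flanders}
Over an infinite field, a linear space of $t\times t$ matrices, all of rank at most $t-d$, has dimension at most $t(t-d)$.
\end{proposition}

In this section, $\F$ is the algebraic closure of $\F_2$. For linear codes, decodability and security are rank conditions, so they are unaffected by field extension. A code over $\F$ has finitely many coefficients and is therefore a code over some $\F_{2^s}$.

\begin{definition}
Let the messages lie in $\F^t$. A \emph{mask} for receiver $a$ is an $nt\times t$ matrix $Z^a$ whose $t\times t$ blocks satisfy $Z^a_i=0$ for all $i\notin B_a$.
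\end{definition}

\begin{lemma}\label{lem:merge}
Suppose that $\G$ has a linear index code of length $r$ with messages in $\F^t$. Suppose also that a second such code, of any length, annihilates masks $Z^a$, $a\in T$. Then some linear index code of length at most $r+k(r-t)$ annihilates these masks. If $t=1$ and some mask is nonzero, then length $(k+1)(r-1)$ suffices.
\end{lemma}

\begin{IEEEproof}
Write the first code as $\sum_iM_ix_i$. Receiver $a$ can decode, so $M_a$ has rank $t$ and its image meets
$\sum_{i\in B_a}\operatorname{im}M_i$ only in zero. The latter space therefore has dimension at most $r-t$.

Let $\Dc$ be the space of tuples $(D_1,\ldots,D_n)$ of $t\times t$ matrices such that
\begin{align}
\sum_{i\in B_a}M_iD_iZ^a_i=0,\qquad\forall a\in T.\label{eq:align}
\end{align}
Each of the $t$ columns on the left lies in the space just considered. Hence
\begin{align}
\dim\Dc\ge nt^2-kt(r-t).\label{eq:dimlow}
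\end{align}
Let $t-d_i$ be the largest rank of $D_i$ on $\Dc$. Applying Proposition \ref{prop:flanders} to the projection of $\Dc$ on each block gives
\begin{align}
\dim\Dc\le\sum_{i\in[n]}t(t-d_i).\label{eq:dimup}
\end{align}
Combining \eqref{eq:dimlow} and \eqref{eq:dimup} yields $\sum_id_i\le k(r-t)$.

For each $i$, some minor of order $t-d_i$ of $D_i$ is a nonzero polynomial on $\Dc$. As $\F$ is infinite, we can fix one tuple in $\Dc$ with $\operatorname{rank}D_i=t-d_i$ for all $i$. Choose $d_i\times t$ matrices $N_i$ with $\ker D_i\cap\ker N_i=\{0\}$.

On the kernel of the second code, $\xv_{A_i}=0$ implies $x_i=0$. So $x_i=\Phi_i\xv_{A_i}$ on that kernel, for some matrix $\Phi_i$. The new code transmits
\begin{align}
\sum_{i\in[n]}M_iD_ix_i\quad\text{and}\quad N_i(x_i-\Phi_i\xv_{A_i}),\ i\in[n].\label{eq:newcode}
\end{align}
Its length is $r+\sum_id_i\le r+k(r-t)$. Receiver $i$ obtains $D_ix_i$ from the first part, using its old decoder, and $N_ix_i$ from the second part. These determine $x_i$. The first part annihilates the masks by \eqref{eq:align}, and the second does so by the choice of $\Phi_i$.

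Now let $t=1$. Let $S\ne\emptyset$ be the union of the supports of the masks, and let $E\doteq\{i:d_i=1\}$. The system \eqref{eq:align} has rank at most $k(r-1)$, and the column of the unknown $D_i$ is nonzero exactly when $i\in S$. Moreover, $i\in E$ exactly when this column is outside the span of the others. In particular, $E\subseteq S$.

If $E\neq S$, the columns of $E$ together with one column of $S\setminus E$ are independent, so $|E|\le k(r-1)-1$. If $E=S$, delete all terms outside $S$ from the checks $x_i-\Phi_i\xv_{A_i}$, $i\in S$. The checks still serve their receivers and still annihilate the masks. They now form a singular $|S|\times|S|$ matrix, so one of them is a combination of the others and need not be sent. In both cases the length is at most $r+k(r-1)-1=(k+1)(r-1)$.
\end{IEEEproof}

\begin{theorem}\label{thm:linear}
Consider a problem $(\G,\Pv)$ with $k$ untrusted receivers. If $\bl(\G,\Pv)<\infty$, then
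\[
\beta(\G,\Pv)\le\bl(\G,\Pv)\le(k+1)(\bl(\G)-1)+1.
\]
If $\G$ has a scalar linear code of length $b$ and $(\G,\Pv)$ has a scalar linear secure code, then $(\G,\Pv)$ has a scalar linear secure code of length at most $(k+1)(b-1)$ over some $\F_{2^s}$.
\end{theorem}

\begin{IEEEproof}
Take any linear code for $\G$ and a linear secure code. After repetition, they have the same message length $t$. Let $r$ be the length of the first.

For $a\in T$, let $\Kc_a$ consist of the kernel vectors of the secure code that vanish outside $B_a$. Given $Y$ and $\Xv_{B_a^c}$, the message tuple is uniform on a coset of $\Kc_a$. Thus \eqref{eq:sec} says that $\Kc_a$ projects onto block $j$ for each $j\in P_a$. Consequently, over $\F$, each $\det Z^a_j$ with $j\in P_a$ is a nonzero polynomial on the space of matrices $Z^a$ with $t$ columns in $\Kc_a$. Choose $Z^a$ so that all these determinants are nonzero.

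By the same criterion, every linear index code that annihilates these masks is secure. Lemma \ref{lem:merge} provides one of rate at most $(k+1)(r/t-1)+1$, and taking the infimum over the first code proves the first claim. The second claim follows from the case $t=1$ of the lemma.
\end{IEEEproof}

\begin{example}\label{ex:six}
Consider the $6$-message problem with side information sets
\[
(\{2,6\},\{1,3,6\},\{4,6\},\{3,6\},\{6\},\{1,5\})
\]
and one untrusted receiver, with $P_6=\{2,3,4\}$. The code $(x_1+x_2,x_3+x_4,x_5+x_6)$ reveals $x_2$ to receiver $6$. The code $(x_1,x_2+x_3,x_3+x_4,x_5,x_6)$ is secure, with mask $(0,1,1,1,0,0)$. Equation \eqref{eq:align} reads $D_2=0$ and $D_3=D_4$. So \eqref{eq:newcode} gives the secure code $(x_1,x_3+x_4,x_5+x_6,x_2+x_3)$. It is optimal, since this problem is the case $b=3$, $k=1$ of the next section.
\end{example}

\section{A Matching Performance Bound}\label{sec:tight}

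\begin{theorem}\label{thm:tight}
For all integers $b\ge3$ and $k\ge1$, there is a problem with $k$ untrusted receivers and $(k+1)(b-1)+2k$ messages such that $\beta(\G)=\bl(\G)=b$ and
\[
\beta^*(\G,\Pv)=\beta(\G,\Pv)=\bl(\G,\Pv)=(k+1)(b-1).
\]
Both values are attained by scalar linear codes.
\end{theorem}

We first describe the problem. Put $m\doteq b-1\ge2$. The message indices are
\begin{align*}
&z_p\ (p\in[m]),\qquad e_p\ (p\in[m+1]),\qquad u_a\ (a\in[k]),\\
&s_{a,p}\ (a\in[k-1],\,p\in[m]),\qquad w_a\ (a\in[k-1]).
\end{align*}
The untrusted receivers are $T=\{u_1,\ldots,u_k\}$. The others are divided into the cliques
\begin{align*}
Q_p&\doteq\{z_p,e_p\}\cup\{s_{a,p}:a<k\},\qquad p<m,\\
Q_m&\doteq\{z_m\}\cup\{s_{a,m}:a<k\},\\
Q_{m+1}&\doteq\{e_m,e_{m+1}\}\cup\{w_a:a<k\}.
\end{align*}
Each of them knows $T$ and the rest of its own clique. In addition, for $p<m$, receiver $e_p$ knows $e_{p+1}$ and receiver $s_{a,p}$ knows $s_{a,p+1}$. Receiver $s_{a,m}$ also knows $s_{a,1}$ and $w_a$. Finally, $P_{u_a}=B_{u_a}=S_a$, where
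\begin{align*}
S_a&\doteq\{s_{a,1},\ldots,s_{a,m}\},\qquad a<k,\\
S_k&\doteq\{e_1,\ldots,e_{m+1}\}\cup\{s_{a,1},w_a:a<k\}.
\end{align*}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tight}]
The set $S_k$ misses $Q_m$, and each $S_a$ with $a<k$ misses $Q_{m+1}$. So we may add $u_k$ to $Q_m$ and the other $u_a$ to $Q_{m+1}$, which covers $\G$ by $b$ cliques. Sending one sum per clique is a scalar code of length $b$. The set $\{z_1,\ldots,z_m,e_{m+1}\}$ induces no edge. Hence $\beta(\G)=\bl(\G)=b$.

For a secure code over $\F_2$, identify each index with its message. Send all $z_p$ and $u_a$ uncoded, the sums $e_p+e_{p+1}$ for $p\le m$, and, for each $a<k$,
\begin{align*}
&s_{a,1}+s_{a,2}+e_1,&&s_{a,p}+s_{a,p+1}\quad(1<p<m),\\
&s_{a,m}+s_{a,1}+w_a,&&w_a+e_m.
\end{align*}
Every receiver decodes from one of these transmissions. Each transmission has an even number of terms in each of $S_1,\ldots,S_k$. Flipping all bits of one $S_a$ therefore leaves the codeword unchanged, so the code is secure. Theorem \ref{thm:linear} now gives a scalar secure code of length at most $(k+1)m$.

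For the converse, take any secure code over any alphabets, and write $h(S|S')\doteq H(\Xv_S|Y,\Xv_{S'})$. By \eqref{eq:sec},
\begin{align}
h(j|S')=t_j\quad\text{if $j\in S_a$ and $S'\cap S_a=\emptyset$}.\label{eq:full}
\end{align}
Suppose that $h(i|A)=0$, that $j\in A$, and that $A\cup\{i\}$ meets some $S_a$ only in $j\ne i$. Then, with $A'\doteq A\setminus\{j\}$,
\[
h(i|A')=h(j|A')-h(j|A',i)=0
\]
by the chain rule and \eqref{eq:full}. In words, receiver $i$ can decode without $j$.

By this rule, a receiver in $Q_p$, $p\le m$, can do without $s_{a,p}$ unless it belongs to $S_a$ itself, where $a<k$. After these deletions, $z_p$ with $p<m$ can also do without $e_p$, by the rule for $S_k$. We obtain
\begin{align}
h(z_p|T)&=0,&&p\le m,\label{eq:z}\\
h(e_p|T,z_p,e_{p+1})&=0,&&p<m,\label{eq:e}\\
h(s_{a,p}|T,z_p,e_p,s_{a,p+1})&=0,&&p<m,\label{eq:s}\\
h(s_{a,m}|T,z_m,s_{a,1},w_a)&=0.\label{eq:sm}
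\end{align}
Put $O\doteq T\cup\{z_1,\ldots,z_m,e_1,\ldots,e_m\}$. By \eqref{eq:z}--\eqref{eq:s},
\begin{align}
h(O)\le t_{e_m}+\sum_{a\le k}t_{u_a},\quad h(S_a|O)\le t_{s_{a,m}}\ (a<k).\label{eq:O}
\end{align}
Fix $a<k$ and put $J\doteq T\cup\{z_m,s_{a,1}\}$. We have
\[
h(s_{a,m}|J)=h(s_{a,m}|T,z_m)=t_{s_{a,m}}.
\]
The first equality holds because message $s_{a,1}$ is independent of $(Y,\Xv_{S_k^c})$, and the second is \eqref{eq:full} for $S_a$. The chain rule and \eqref{eq:sm} then give
\begin{align}
h(w_a|J,s_{a,m})&=h(w_a|J)-h(s_{a,m}|J)\nonumber\\
&\le t_{w_a}-t_{s_{a,m}}.\label{eq:w}
\end{align}
The only message not yet considered is $e_{m+1}$, which is determined by $Y$ and the other messages. Adding \eqref{eq:O} and \eqref{eq:w}, we get
\[
h([n])\le t_{e_m}+\sum_{a\le k}t_{u_a}+\sum_{a<k}t_{w_a}.
\]
The right side involves $2k$ messages. Since $r\ge H(Y)=\sum_it_i-h([n])$, the codeword is at least as long as the other $(k+1)m$ messages together. Thus $\beta^*(\G,\Pv)\ge(k+1)m$.
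\end{IEEEproof}

\begin{remark}
With $b=3$, security raises the rate from $3$ to $n/2+1$. Nothing similar happens at $b=2$. In a scalar code of length two, the columns $M_j$, $j\in B_a$, are nonzero and parallel, so the code is secure against $a$ whenever $|B_a|\ge2$. If an untrusted receiver has $|B_a|=1$, the problem is infeasible.
\end{remark}

\section{Upper Bounds for General Codes}\label{sec:general}

Theorem \ref{thm:linear} uses the linearity of both the short code and the secure code. In this section we remove these two assumptions in turn.

\subsection{Hiding Individual Messages in a Non-Linear Code}

A non-linear code has no kernel into which a mask could be placed. Instead, we rebuild it over a permutation group so that it acquires a symmetry. Permuting the columns of an array is in the spirit of Chan and Yeung \cite{CY}. Covering the message space by random translates is a standard step \cite{Alon,Maz}.

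\begin{lemma}\label{lem:hide}
Let $V\subseteq[n]$ be nonempty, with $A_i\cap V\ne\emptyset$ for all $i\in V$. Put $\rho\doteq\beta(\G)-1$ if $V\subseteq B_a$ for some receiver $a$, and $\rho\doteq\beta(\G)$ otherwise. For every $\epsilon>0$, the subproblem induced by $V$ has an index code, with all messages in one finite alphabet and $r\le(\rho+\epsilon)t$, whose codeword is independent of each single message.
\end{lemma}

\begin{IEEEproof}
Put $\nu\doteq|V|$ and $\rho'\doteq\rho+\epsilon/2$. Call a set of tuples indexed by $V$ \emph{decodable} if, for each $i\in V$, any two of its members that agree on $A_i\cap V$ also agree at $i$.

For arbitrarily large $q$, the graph $\G$ has a code with messages in $[q]$ and at most $q^{\beta(\G)+\epsilon/2}$ codewords. Consider a largest preimage of a codeword. Its members take at most $q^{n-\nu}$ values outside $V$. If $V\subseteq B_a$, they take at most $q^{n-\nu-1}$, because $\xv_{A_a}$ determines $x_a$. Fixing the most frequent value leaves a decodable set $\Cc\subseteq[q]^V$ with $|\Cc|\ge q^{\nu-\rho'}$.

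Consider the $|\Cc|^q$ arrays with rows $w_i:[q]\to[q]$, $i\in V$, all of whose columns lie in $\Cc$. Sorting row $w_i$ gives a nondecreasing map $\ell_i:[q]\to[q]$, and there are fewer than $4^q$ such maps. Fix $(\ell_i,i\in V)$ arising from at least $(|\Cc|4^{-\nu})^q$ arrays. Also fix $\pi(i)\in A_i\cap V$ for each $i\in V$.

Let $\Gamma$ be the group of permutations of $[q]$. Let $\Cc'$ consist of all $\xv\in\Gamma^V$ for which the rows $w_i\doteq\ell_i\circ x_i$ satisfy the following.
\begin{enumerate}
\item Every column lies in $\Cc$.
\item If $w_i(p)=w_i(p')$, then $x_i(p)<x_i(p')$ exactly when $x_{\pi(i)}(p)<x_{\pi(i)}(p')$.
\end{enumerate}
Replacing every $x_i$ by $x_i\circ\gamma$, for one $\gamma\in\Gamma$, only permutes the columns. So $\Cc'$ is invariant under this action.

The set $\Cc'$ is decodable. Indeed, $\xv_{A_i\cap V}$ determines the corresponding rows, and hence $w_i$ by the first condition. The permutation $x_i$ maps each set $w_i^{-1}(c)$ onto $\ell_i^{-1}(c)$, and the second condition tells in which order.

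Each array with sorted rows $\ell_i$ comes from a member of $\Cc'$. To see this, order the positions $p\in[q]$ lexicographically by the sequences
\[
\big(w_i(p),\,w_{\pi(i)}(p),\,w_{\pi(\pi(i))}(p),\,\ldots\big),
\]
break ties by $p$, and let $x_i(p)$ be the rank of $p$. Then $\ell_i\circ x_i=w_i$. When the first entries are equal, the comparison reduces to the one for $\pi(i)$, which is the second condition. Since $q!\le q^q$, the density of $\Cc'$ in $\Gamma^V$ therefore satisfies
\[
\delta\ge\big(q^{\rho'}4^{\nu}\big)^{-q}.
\]

For any $(\gamma_i,i\in V)\in\Gamma^V$, the translate $\{(\gamma_i\circ x_i)_{i\in V}:\xv\in\Cc'\}$ is again decodable and invariant. A uniformly random translate contains a given tuple with probability $\delta$. By the union bound, some list of $\lfloor\delta^{-1}\nu\ln q!\rfloor+1$ translates covers $\Gamma^V$.

Let the messages lie in $\Gamma$, and send the index of the first translate containing $\xv$. Every receiver can decode. The codeword is invariant under the action, which is transitive in each coordinate, so each message is uniform given the codeword. Finally, for fixed $\nu$ we have $r\le\rho'q\log q+O(q)$ and $t=\log q!\ge q\log q-O(q)$. Hence $r\le(\rho+\epsilon)t$ for large $q$.
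\end{IEEEproof}

We apply the lemma by coding separately on what an untrusted receiver can and cannot learn. A similar split was used to establish feasibility in \cite[Proposition 5]{Ong16}.

\begin{theorem}\label{thm:disjoint}
Suppose that $\beta^*(\G,\Pv)<\infty$ and that the sets $B_a$, $a\in T$, are pairwise disjoint. Then
\[
\beta^*(\G,\Pv)\le(k+1)(\beta(\G)-1)+1.
\]
In particular, every feasible problem with one untrusted receiver has $\beta^*(\G,\Pv)\le2\beta(\G)-1$.
\end{theorem}

\begin{IEEEproof}
For $a\in T$, start with $V_a=B_a$ and repeatedly delete any $i$ with $A_i\cap V_a=\emptyset$. In every code, receiver $a$ can decode the deleted messages one after another. Feasibility thus gives $P_a\subseteq V_a$ at the end.

Use Lemma \ref{lem:hide} on each $V_a$, at rate close to $\beta(\G)-1$. Use an ordinary code of rate close to $\beta(\G)$ on the remaining messages. Repeat these codes so that all message lengths nearly agree. A message in $P_a$ is independent of the codeword for $V_a$, and everything else that $a$ sees is a function of messages outside $V_a$. So the combined code is secure.
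\end{IEEEproof}

\subsection{A Subproblem of Bounded Size and the Resulting Bound}

When the sets $B_a$ overlap, we have no description of the secure codes. We show instead that such a code is needed only on boundedly many messages. We use two finiteness principles.

\begin{proposition}[Dickson \cite{Dick}]\label{prop:dickson}
Every set of vectors in $\mathbb{Z}_{\ge0}^d$ has finitely many coordinatewise minimal elements.
\end{proposition}

\begin{proposition}[cf.\ Paris and Harrington \cite{PH}]\label{prop:ramsey}
For every function $f$ on the positive integers and every number of colors, there is an $L$ such that every coloring of the pairs from $[L]$ has a monochromatic set $I$ with $|I|\ge f(\min I)$.
\end{proposition}

Proposition \ref{prop:ramsey} follows from the infinite Ramsey theorem. If it failed, K\"onig's lemma would give a coloring of all pairs of positive integers with no such finite set, and hence with no infinite monochromatic set.

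\begin{definition}
The \emph{pattern} of message $i$ is $\{a\in T:i\in B_a\}$. A clique is \emph{homogeneous} if its members have the same pattern.
\end{definition}

\begin{definition}
For $W\subseteq V\subseteq[n]$, the pair $(V,W)$ is \emph{solvable} if there are encodings $Y$ of $\Xv_V$, with positive message lengths whose ratios are arbitrarily close to one, such that
\begin{enumerate}
\item each $i\in W$ can decode from $Y$ and $\Xv_{A_i\cap V}$;
\item $X_j$ is independent of $(Y,\Xv_{V\setminus B_a})$ for all $a\in T$ and $j\in P_a\cap V$.
\end{enumerate}
\end{definition}

The next lemma and its proof can be read either with binary alphabets throughout or with arbitrary alphabets throughout.

\begin{lemma}\label{lem:core}
For all $k$ and $\alpha$ there is a constant $c(k,\alpha)$ with the following property. Every feasible problem with $k$ untrusted receivers and $\beta_{\rm MAIS}(\G)\le\alpha$ has a set $K$ of at most $c(k,\alpha)$ messages such that $(K,K)$ is solvable and every receiver $i\notin K$ knows a message outside $K$ with the same pattern as $i$.
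\end{lemma}

\begin{IEEEproof}
We first show that there is a function $\mu$, depending only on $k$, such that every $W\subseteq[n]$ has a set $\Pi\subseteq W^c$ with
\begin{align}
|\Pi|\le\mu(|W|)\quad\text{and}\quad(W\cup\Pi,W)\text{ solvable}.\label{eq:helpers}
\end{align}
Number the elements of $W$ and of $T$. Classify each message outside $W$ by which of the sets $A_i$ ($i\in W$), $B_a$, and $P_a$ ($a\in T$) contain it. There are at most $2^{|W|}3^k$ classes.

Receivers in $\Pi$ are not required to decode. So the solvability of $(W\cup\Pi,W)$ depends only on the intersections of the sets just listed with $W$, and on the vector counting the members of $\Pi$ in each class. For given $|W|$ and $k$, there are finitely many choices of the intersections. For each choice, Proposition \ref{prop:dickson} shows that there are finitely many minimal solvable count vectors. Let $\mu(|W|)$ bound the coordinate sums of all of them. By feasibility, $\Pi=W^c$ gives a solvable pair. Its count vector dominates a minimal one, which proves \eqref{eq:helpers}.

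Next we choose $W$. Put $\sigma(l)\doteq l+3\mu(l)+2$ and start with $W=\emptyset$. As long as some message outside $W$ lies in no homogeneous clique of size $\sigma(|W|)$, add one such message to $W$. Let $v_1,v_2,\ldots$ be the messages added. Color a pair $l<l'$ by the pattern of $v_l$ and by which of the two directed edges between $v_l$ and $v_{l'}$ are present.

Let $L$ be given by Proposition \ref{prop:ramsey} for $2^{k+2}$ colors and $f(l)\doteq\sigma(l-1)+\alpha+1$. Suppose that $L$ messages are added, and take a monochromatic set $I$ with $|I|\ge f(\min I)$. If its color has at most one edge, then $\{v_l:l\in I\}$ is acyclic and has more than $\alpha$ elements, which is impossible. If its color has both edges, then deleting the last element leaves a homogeneous clique of size at least $\sigma(\min I-1)$ containing $v_{\min I}$. This contradicts the choice of $v_{\min I}$. The process therefore stops with $|W|<L$, and every message outside $W$ then lies in a homogeneous clique of size $\sigma(|W|)$.

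Take $\Pi$ as in \eqref{eq:helpers}. For each $p\in\Pi$ in turn, pick two members $p',p''$ of its homogeneous clique that are outside $W\cup\Pi$ and have not been picked before. Let $K$ consist of $W$, $\Pi$, and the picked messages. Then
\[
|K|\le|W|+3\mu(|W|)=\sigma(|W|)-2.
\]
This shows that the picks are possible, and that the clique of any $i\notin K$ has another member outside $K$. It also bounds $|K|$ in terms of $k$ and $\alpha$.

It remains to show that $(K,K)$ is solvable. Take an encoding for $(W\cup\Pi,W)$. For each $p\in\Pi$, give $p'$ and $p''$ the alphabet of $p$, regard it as a cyclic group, and append the sum $x_p+x_{p'}+x_{p''}$. All receivers in $K$ can now decode.

Fix $a\in T$. Each triple lies entirely outside $B_a$ or entirely inside it. In the first case, the sum is a function of $\Xv_{K\setminus B_a}$, and $X_{p'},X_{p''}$ occur in no other transmission. In the second case, the sum together with either one of $X_{p'},X_{p''}$ is uniform and independent of all messages other than $p',p''$. Hence the messages in $P_a\cap(W\cup\Pi)$ remain protected, and so are the picked messages in $B_a$.
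\end{IEEEproof}

We take $c(k,\alpha)$ large enough for both readings of the lemma.

\begin{theorem}\label{thm:general}
Consider a problem $(\G,\Pv)$ with $k$ untrusted receivers, and put $\alpha\doteq\beta_{\rm MAIS}(\G)$. If $\beta^*(\G,\Pv)<\infty$, then
\begin{align}
\beta^*(\G,\Pv)\le2^k\beta(\G)+c(k,\alpha).\label{eq:gen1}
\end{align}
If $\beta(\G,\Pv)<\infty$, then
\begin{align}
\beta(\G,\Pv)\le(k+1)\bl(\G)+c(k,\alpha).\label{eq:gen2}
\end{align}
Since $\alpha\le\beta(\G)$, a finite $\beta^*(\G,\Pv)$ is bounded by a function of $k$ and $\beta(\G)$ alone.
\end{theorem}

\begin{IEEEproof}
Take $K$ from Lemma \ref{lem:core}. We encode $K$ and $K^c$ separately, repeating the codes so that all message lengths nearly agree. The two parts are independent, so \eqref{eq:sec} can be checked in each part. An encoding for $(K,K)$ has no more codewords than inputs, and thus contributes at most $|K|$ to the rate in the limit.

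Split $K^c$ by pattern into at most $2^k$ classes. Each receiver in $K^c$ knows a message in its own class, so Lemma \ref{lem:hide} applies to every class. If $j\in P_a\setminus K$, then the whole class of $j$ lies in $B_a$, and $X_j$ is independent of the codeword of that class. This proves \eqref{eq:gen1}.

For \eqref{eq:gen2}, consider the linear index code that sends $\xv_K$ uncoded, together with all differences of two messages in the same class. Let $Z^a$ have identity blocks on $B_a\setminus K$ and zero blocks elsewhere. The set $B_a\setminus K$ is a union of classes, so this code annihilates $Z^a$. For any linear code for $\G$ of rate $b$, Lemma \ref{lem:merge} gives a code of rate at most $(k+1)b$ that annihilates all the $Z^a$. Run it with zeros in place of $\xv_K$. It serves every receiver in $K^c$. Since the masks vanish on $K$, it hides each message in $B_a\setminus K$ from receiver $a$. Letting $b$ approach $\bl(\G)$ proves \eqref{eq:gen2}.
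\end{IEEEproof}

\section{Concluding Remarks}\label{sec:conclusion}

For linear codes, each untrusted receiver adds at most $b-1$ transmissions to a non-secure rate $b$, provided that a linear secure code exists. The resulting bound is within one transmission of the worst case for every integer $b\ge3$. For general codes over arbitrary finite alphabets, the secure rate of a feasible problem is still bounded independently of the number of messages.

Several points remain open. We do not know whether the last transmission in Theorem \ref{thm:linear} can be saved for vector linear codes. Our proof gives no way to compute $c(k,\alpha)$, because Proposition \ref{prop:dickson} does not bound the minimal elements. It is possible that Theorem \ref{thm:disjoint} holds without the disjointness assumption. Finally, Lemma \ref{lem:hide} uses alphabets of size $q!$, and exact security need not survive rounding to a power of two. We have therefore proved Theorem \ref{thm:disjoint} and \eqref{eq:gen1} only for $\beta^*$. A binary version of that lemma would extend both to $\beta$.

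\begin{thebibliography}{99}
\bibitem{BK} Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998, pp. 1257--1264.
\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp. 1479--1494, 2011.
\bibitem{AK} F.~Arbabjolfaei and Y.-H. Kim, ``Fundamentals of index coding,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~14, no. 3--4, pp. 163--346, 2018.
\bibitem{DSC} S.~H. Dau, V.~Skachek, and Y.~M. Chee, ``On the security of index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, pp. 3975--3988, 2012.
\bibitem{Ong16} L.~Ong, B.~N. Vellambi, P.~L. Yeoh, J.~Kliewer, and J.~Yuan, ``Secure index coding: Existence and construction,'' in \emph{Proc. IEEE ISIT}, 2016, pp. 2834--2838.
\bibitem{LVKS} Y.~Liu, B.~N. Vellambi, Y.-H. Kim, and P.~Sadeghi, ``On the capacity region for secure index coding,'' in \emph{Proc. IEEE ITW}, 2018.
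\bibitem{Ong18} L.~Ong, J.~Kliewer, B.~N. Vellambi, and P.~L. Yeoh, ``A code equivalence between secure network and index coding,'' arXiv:1804.09888, 2018.
\bibitem{LSAS} Y.~Liu, P.~Sadeghi, N.~Aboutorab, and A.~Sharififar, ``Secure index coding with security constraints on receivers,'' arXiv:2001.07296, 2020.
\bibitem{Nar} V.~Narayanan, J.~Ravi, V.~K. Mishra, B.~K. Dey, N.~Karamchandani, and V.~M. Prabhakaran, ``Private index coding,'' arXiv:2006.00257, 2020.
\bibitem{LOSAS} Y.~Liu, L.~Ong, P.~Sadeghi, N.~Aboutorab, and A.~Sharififar, ``On converse results for secure index coding,'' arXiv:2105.07211, 2021.
\bibitem{BN} K.~Bhattad and K.~R. Narayanan, ``Weakly secure network coding,'' in \emph{Proc. NetCod}, 2005.
\bibitem{Fl} H.~Flanders, ``On spaces of linear transformations with bounded rank,'' \emph{J. London Math. Soc.}, vol.~37, pp. 10--16, 1962.
\bibitem{CY} T.~H. Chan and R.~W. Yeung, ``On a relation between information inequalities and group theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~7, pp. 1992--1995, 2002.
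\bibitem{Alon} N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein, ``Broadcasting with side information,'' in \emph{Proc. IEEE FOCS}, 2008, pp. 823--832.
\bibitem{Maz} A.~Mazumdar, ``Storage capacity of repairable networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, pp. 5810--5821, 2015.
\bibitem{Dick} L.~E. Dickson, ``Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors,'' \emph{Amer. J. Math.}, vol.~35, no.~4, pp. 413--422, 1913.
\bibitem{PH} J.~Paris and L.~Harrington, ``A mathematical incompleteness in Peano arithmetic,'' in \emph{Handbook of Mathematical Logic}. North-Holland, 1977, pp. 1133--1142.
\end{thebibliography}

\end{document}
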